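\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Regret and Logarithmic Violation in\\ Two-Point Bandit Convex Optimization with Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandit convex optimization in dimension $d$ with two-point feedback and adversarial, time-varying constraints $g_t(x)\le0$. Infeasibility is measured by the cumulative hard violation $\sum_{t=1}^T\max\{g_t(x_t),0\}$. For convex losses and $O(\sqrt T)$ regret, the best previous violation bounds are $O(\sqrt T)$ in fixed dimension and $O(T^{1/3})$ in the plane, even under full information. We give a cutting-plane method with the optimal expected regret $O(\sqrt{dT})$ whose violation, for $d\le T$, is
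\[
O\Big(\min\big\{d\,(\log T)^{\frac{d-1}{d+1}},\ \sqrt d\,\log T\big\}\Big)
\]
on every run. For strongly convex losses it has $O(d\log T)$ regret and the same violation. We also prove a lower bound for all algorithms with polynomially sublinear regret. It shows that the optimal violation is $\Theta((\log T)^{\frac{d-1}{d+1}})$ for each fixed $d\ge2$, and $\Theta(\sqrt d\log T)$ for $\log\log T\le d\le T^{1-\Omega(1)}$.
\end{abstract}

\section{Introduction}

In Bandit Convex Optimization (BCO), a learner picks decisions $x_1,\dots,x_T$ from a convex set $\cX\subseteq\R^d$ and pays convex losses $f_t(x_t)$, but sees only a few values of each $f_t$. In the constrained problem, round $t$ also carries a convex constraint $g_t(x)\le0$, which is unknown when $x_t$ is chosen. The learner has two goals. The first is small \emph{regret} against the best fixed decision that satisfies all the constraints. The second is small cumulative \emph{hard} violation
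\[
V_T=\sum_{t=1}^T\max\{g_t(x_t),0\}.
\]
This metric gives no credit for slack in other rounds, which is appropriate when the constraints express safety requirements.

\citet{hikima} studied the problem with two evaluations of $f_t$ per round. His bounds for time-varying constraints are $O(d^2T^c)$ for the regret and $O(d^2T^{1-c/2})$ for the violation, where $c\in[\frac12,1)$. Later work has reduced the violation under full information, but for convex losses it has remained a power of $T$. We show that a logarithmic violation is compatible with optimal regret, and we determine the exact power of the logarithm in every fixed dimension.

\subsection{Related work}

Online Convex Optimization (OCO) with long-term constraints goes back to \citet{mahdavi}, and the hard metric to \citet{yuan}. For adversarial constraints, \citet{guo} obtained $O(\sqrt T)$ regret with $O(T^{3/4})$ violation. \citet{sv24} reduced the violation to $O(\sqrt T\log T)$ with an exponential penalty. \citet{sv25} gave a trade-off between $\widetilde O(\sqrt{dT}+T^\beta)$ regret and $\widetilde O(dT^{1-\beta})$ violation.

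A second line of work uses the fact that the feasible sets revealed over time are nested \citep{vs25}. With $O(\sqrt T)$ regret, projected gradient descent has violation $O(T^{1/3})$ for $d=2$ \citep{bmv-a} and $O(\sqrt T)$ for every fixed $d$ \citep{ss26}. The latter paper also proves $O(\log T)$ bounds on both metrics for strongly convex losses. \citet{sc26} obtain the same rates with polynomial dependence on $d$ by nested convex-body chasing, and ask for the best joint dependence on dimension, regret and violation. \citet{bmv-b} show that projected gradient descent itself can incur violation $\Omega(T^{\frac{d-1}{2d}})$.

For bandit feedback without constraints, spherical gradient estimates were used by \citet{flaxman} and extended to two points by \citet{agarwal}. The optimal two-point regret is $\Theta(\sqrt{dT})$ for $d\le T$ \citep{duchi,shamir}.

Our method belongs to the family of center-of-gravity methods \citep{levin,newman}, which have also been applied to other online problems \citep{gollapudi}. The weighted average that it plays is related to continuous exponential weights \citep{hak} and to the mixing of learning rates in Squint \citep{squint}. Further borrowed ideas are credited where they are used.

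\begin{table}[t]
\centering\footnotesize
\caption{Bounds for time-varying hard constraints, with $2\le d\le T$. The notation $O_d$ hides factors depending on $d$, and $W=\min\{d(\log T)^{\frac{d-1}{d+1}},\sqrt d\log T\}$.}
\label{table:comp}
\smallskip
\begin{tabular}{l|llll}\hline
Reference & Feedback & Loss & Regret & Violation\\ \hline\hline
\citet{hikima} & two-point & convex & $O(d^2\sqrt T)$ & $O(d^2T^{3/4})$\\
 & two-point & str.-convex & $O(d^2\log T)$ & $O(d^2\sqrt{T\log T})$\\ \hline
\citet{sv24} & gradient & convex & $O(\sqrt T)$ & $O(\sqrt T\log T)$\\ \hline
\citet{bmv-a} & full & convex & $O(\sqrt T)$ & $O(T^{1/3})$ if $d=2$\\ \hline
\citet{ss26} & full & convex & $O(\sqrt T)$ & $O_d(\sqrt T)$\\
 & full & str.-convex & $O(\log T)$ & $O_d(\log T)$\\ \hline
\citet{sc26} & full & convex & $O(\sqrt{dT\log d})$ & $O(\sqrt{dT\log d})$\\
 & full & str.-convex & $O(d\log d\log T)$ & $O(d\log d\log T)$\\ \hline
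\textbf{This work} & two-point & convex & $O(\sqrt{dT})$ & $O(W)$\\
 & two-point & str.-convex & $O(d\log T)$ & $O(W)$\\
 & gradient & convex & $O(\sqrt T)$ & $O(W)$\\
 & gradient & str.-convex & $O(\log T)$ & $O(W)$\\ \hline
\end{tabular}
\end{table}

\subsection{Contribution}

Algorithm~\ref{alg} has expected regret $O(\sqrt{dT})$ for convex losses (Theorem~\ref{thm:main}) and $O(d\log T)$ for strongly convex losses (Theorem~\ref{thm:strong}). In both cases its violation is $O(W)$, with $W$ as in Table~\ref{table:comp}. Moreover, the violation in a single round exceeds $O(1/T)$ only $O(d\log T)$ times. Neither smoothness nor Slater's condition is assumed.

The violation bounds also improve on those known under full information. In the plane, for example, $T^{1/3}$ for convex losses and $\log T$ for strongly convex losses both become $(\log T)^{1/3}$.

Theorem~\ref{thm:lower} gives a lower bound that holds for randomized algorithms, full information and strongly convex losses. It matches the upper bound for fixed $d$, and up to constants independent of $d$ when $\log\log T\le d\le T^{1-\Omega(1)}$. In between, the gap is at most a factor $O(\log\log T)$.

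The algorithm evaluates one weighted centroid per round. We assume that this is done exactly, and we make no claim about running time.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} proves the upper bounds and states the lower bound. Section~\ref{sec:conclusion} lists open questions. The appendices contain two geometric lemmas and the proof of the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\B^d$ for the closed unit ball of $\R^d$, and $\mathbb S^{d-1}$ for its boundary. Further, $[z]_+=\max\{z,0\}$ and $[T]=\{1,\dots,T\}$. A \emph{convex body} is a compact convex set with nonempty interior. Logarithms are natural, and $\E_t$ is expectation given the first $t-1$ rounds. Throughout, $T\ge2$ and
\[
L:=\log(6d^2T).
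\]

\subsection{Assumptions}
\begin{assumption}[Domain]\label{ass:X}
$\cX\subseteq\R^d$ is a convex body of diameter $D$, and $r\B^d\subseteq\cX$ for some $r>0$.
\end{assumption}
\begin{assumption}[Losses]\label{ass:f}
Each $f_t:\cX\to\R$ is $F$-Lipschitz, and $f_t-\frac\sigma2\norm{\cdot}^2$ is convex. Here $\sigma\ge0$, and $\sigma=0$ is the general convex case.
\end{assumption}
\begin{assumption}[Constraints]\label{ass:g}
Each $g_t:\cX\to\R$ is convex and $G$-Lipschitz. Some point of $\cX$ satisfies $g_t\le0$ for all $t\in[T]$.
\end{assumption}

The inner ball can be arranged by translating $\cX$ and working in its affine hull, and $r$ enters none of our bounds. The learner knows $\cX,T,F,G$ and $\sigma$. Subgradients $p,p'$ of $f_t$ at interior points $x,x'$ satisfy $\sigma\norm{x-x'}^2\le\ip{p-p'}{x-x'}\le2F\norm{x-x'}$. Hence
\begin{equation}\label{eq:sigma}
\sigma\le 2F/D.
\end{equation}

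\subsection{Offline constrained OCO}
The functions $f_t,g_t$ are arbitrary but fixed before play. The benchmark is a solution of the offline problem,
\[
x^\star\in\arg\min\Big\{\sum_{t=1}^Tf_t(x):\ x\in\cX,\ g_t(x)\le0\text{ for all }t\in[T]\Big\}.
\]
Several constraints in one round can be replaced by their maximum.

\subsection{Performance metrics}
The regret and the cumulative hard violation are
\[
R_T:=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad V_T:=\sum_{t=1}^T[g_t(x_t)]_+ .
\]
After choosing $x_t$, the learner evaluates $f_t$ at two points of $\cX$. In \citet{hikima} it also sees the whole function $g_t$. We need only $g_t(x_t)$ and one subgradient of $g_t$ at $x_t$.

\subsection{Gradient estimator}
Put $\delta=r/T$ and $K_1=(1-\frac1T)\cX$, so that $K_1+\delta\B^d\subseteq\cX$. For $x\in K_1$ let $\widehat f_t(x)=\E f_t(x+\delta v)$, with $v$ uniform on $\B^d$. Then $\widehat f_t-\frac\sigma2\norm{\cdot}^2$ is convex. Jensen's inequality and Lipschitz continuity give
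\begin{equation}\label{eq:smooth}
f_t\le\widehat f_t\le f_t+\delta F\quad\text{on }K_1.
\end{equation}
For $x_t$ in the interior of $K_1$ and a fresh uniform vector $u_t\in\mathbb S^{d-1}$, define
\begin{equation}\label{eq:est}
\ell_t:=\frac d{2\delta}\big(f_t(x_t+\delta u_t)-f_t(x_t-\delta u_t)\big)u_t .
\end{equation}

\begin{lem}[\citealp{flaxman,shamir}]\label{lem:est}
We have $\E_t\ell_t=\nabla\widehat f_t(x_t)$, $\norm{\ell_t}\le dF$ and $\E_t\norm{\ell_t}^2\le2dF^2$.
\end{lem}
\begin{proof}
Lemma~2.1 of \citet{flaxman} states that $\nabla\widehat f_t(x)=\frac d\delta\E[f_t(x+\delta u)u]$ for uniform $u\in\mathbb S^{d-1}$. The first claim follows by symmetry of $u$. The function $\psi(u)=(f_t(x_t+\delta u)-f_t(x_t-\delta u))/(2\delta)$ is odd, $F$-Lipschitz and bounded by $F$ on the sphere, and $\norm{\ell_t}=d|\psi(u_t)|$. This gives the second claim, and the third for $d=1$. For $d\ge2$, the Poincar\'e inequality on the sphere gives $\E\psi^2\le F^2/(d-1)$, and $d^2/(d-1)\le2d$.
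\end{proof}

\section{Proposed Algorithm}\label{sec:alg}

The algorithm keeps a convex body $K_t$ of candidate comparators and a quadratic function $q_t$ with Hessian $\alpha_tI$. One can read $q_t(x)$ as the part of the regret allowance against $x$ that is still unspent. The regret bound will follow from the positivity of $q_t$ on $K_t$.

Call a pair $(K,q)$ \emph{admissible} if $K$ is a convex body and $q$ is a convex quadratic that is strictly positive on $K$. Define its \emph{potential} and its \emph{center} by
\begin{equation}\label{eq:center}
\Phi(K,q):=\int_Kq(x)^{-(d+1)}\,dx,\qquad
c(K,q):=\frac{\int_Kx\,q(x)^{-(d+2)}\,dx}{\int_Kq(x)^{-(d+2)}\,dx}.
\end{equation}
The center lies in the interior of $K$.

\begin{algorithm}[ht]
\caption{Weighted-centroid method for BCO with hard constraints}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$ and initial curvature $\alpha_1\ge2F/D$.
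\STATE Set $K_1=(1-\frac1T)\cX$ and $q_1(x)=\frac{\alpha_1}2(D^2+\norm x^2)$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t=c(K_t,q_t)$.
\STATE Draw $u_t$, query $f_t$ at $x_t\pm\delta u_t$, and form $\ell_t$ by \eqref{eq:est}.
\STATE Observe $g_t(x_t)$ and $s_t\in\frac1G\partial g_t(x_t)$. Set $h_t=[\,g_t(x_t)/G-2D/T\,]_+$.
\STATE If $h_t>0$, set $K_{t+1}=\{x\in K_t:\ip{s_t}{x-x_t}\le-h_t\}$. Otherwise set $K_{t+1}=K_t$.
\STATE Set $v_t=\ell_t+\frac14\alpha_th_ts_t$, \ $\beta_t=\alpha_th_t^2/(8D^2)$, \ and $\alpha_{t+1}=\alpha_t+\sigma+\beta_t$.
\STATE Set $q_{t+1}(x)=q_t(x)+\ip{v_t}{x-x_t}+\dfrac{\norm{v_t}^2}{\alpha_t}+\dfrac{\sigma+\beta_t}2\norm{x-x_t}^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $x_t$ is interior to $\cX$, we have $\norm{s_t}\le1$. A round with $h_t>0$ is a \emph{cutting round}, and $M$ denotes the number of such rounds.

Follow-the-regularized-leader would play the minimizer of $q_t$ on $K_t$. That point may lie on the boundary, where a constraint can exclude it while removing almost nothing from $K_t$. Excluding the center, by contrast, removes a constant fraction of $\Phi$. It is essential that $\Phi$ involves a power of $q_t$. With exponential weights at learning rate $T^{-1/2}$, the logarithm of the potential can fall by order $\sqrt T$, because regret can be as low as order $-T$. With \eqref{eq:center} it can fall by only $O(dL)$.

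The terms in line~7 that involve $h_t$ sharpen the dependence on $d$. The term $\frac14\alpha_th_ts_t$ acts as a Polyak feasibility step \citep[cf.][]{hutchinson}. The term $\beta_t$ makes the curvature grow exponentially with the squared violations, in the spirit of the exponential penalty of \citet{sv24}.

\section{Theoretical Analysis}\label{sec:analysis}

We use two classical facts. The first is Gr\"unbaum's inequality for log-concave densities. The second is the Borell--Brascamp--Lieb inequality with exponent $-1/(d+1)$.

\begin{lem}\label{lem:classical}\leavevmode
\begin{enumerate}
\item[(a)] \textup{\citep[Lemma~5.12]{lv}} Under a log-concave probability density on $\R^n$, every closed halfspace that contains the mean has probability at least $1/e$.
\item[(b)] \textup{\citep{borell,bl}} Let $K\subseteq\R^d$ be a convex body, $I$ an interval, and $Q:K\times I\to(0,\infty)$ continuous and jointly convex. Then $\lambda\mapsto\big(\int_KQ(x,\lambda)^{-(d+1)}dx\big)^{-1}$ is convex on $I$.
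\end{enumerate}
\end{lem}

The next two lemmas show that the center serves both for cutting and for regret minimization.

\begin{lem}[Cutting]\label{lem:cut}
Let $(K,q)$ be admissible with center $c$. Let $s\neq0$, and let $K'\subseteq K$ be a convex body on which $\ip s{x-c}\le0$. Then $\Phi(K',q)\le(1-\frac1e)\Phi(K,q)$.
\end{lem}
\begin{proof}
On the convex cone $\{(z,\eta)\in\R^{d+1}:\eta>0,\ z/\eta\in K\}$ put $p(z,\eta)=\exp(-\eta\,q(z/\eta))$, and put $p=0$ elsewhere. The perspective of a convex function is convex, so $p$ is log-concave. Substitute $z=\eta x$. The $p$-mass of the cone over a measurable set $A\subseteq K$ is
\[
\int_A\int_0^\infty\eta^de^{-\eta q(x)}\,d\eta\,dx=d!\int_Aq(x)^{-(d+1)}dx .
\]
The same substitution gives
\[
\int(z-\eta c)\,p(z,\eta)\,dz\,d\eta=(d+1)!\int_K(x-c)\,q(x)^{-(d+2)}dx=0 .
\]
So the mean of the normalized density lies on the hyperplane $\ip s{z-\eta c}=0$. By Lemma~\ref{lem:classical}(a), the side $\ip s{z-\eta c}>0$ carries at least a fraction $1/e$ of the mass. This side is disjoint from the cone over $K'$.
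\end{proof}

\begin{lem}[Stability]\label{lem:stab}
Let $(K,q)$ be admissible with center $c$, and let $\nabla^2q=\alpha I$ with $\alpha>0$. For any $v\in\R^d$, the function
\[
q^+(x)=q(x)+\ip v{x-c}+\frac{\norm v^2}{2\alpha}
\]
is strictly positive on $K$, and $\Phi(K,q^+)\le\Phi(K,q)$.
\end{lem}
\begin{proof}
Let $Q(x,\lambda)=q(x)+\lambda\ip v{x-c}+\lambda^2\norm v^2/(2\alpha)$. Its second derivative in the direction $(y,\mu)$ is $\norm{\alpha y+\mu v}^2/\alpha\ge0$, so $Q$ is jointly convex. Let $I_0$ be the component containing $0$ of the open set $\{\lambda:\min_{x\in K}Q(x,\lambda)>0\}$. The function $\phi(\lambda)=\int_KQ(x,\lambda)^{-(d+1)}dx$ is differentiable on $I_0$, and
\[
\phi'(0)=-(d+1)\int_K\ip v{x-c}\,q(x)^{-(d+2)}dx=0 .
\]
By Lemma~\ref{lem:classical}(b), $1/\phi$ is convex on $I_0$, so it is smallest at $0$. Thus $\phi\le\phi(0)$ on $I_0$.

It remains to show that $1\in I_0$. Suppose that $\lambda_0=\sup I_0$ is finite. Then $Q(\cdot,\lambda_0)$ is nonnegative on $K$ and vanishes at some $x_0\in K$. Fatou's lemma gives $\int_KQ(x,\lambda_0)^{-(d+1)}dx\le\phi(0)$. For $0<\theta<1$, the set $x_0+\theta(K-x_0)\subseteq K$ has volume $\theta^d\vol(K)$, and on it $Q(\cdot,\lambda_0)\le C\theta$ with $C$ independent of $\theta$. The integral is therefore at least $C^{-(d+1)}\vol(K)/\theta$. Letting $\theta\to0$ gives a contradiction.
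\end{proof}

A cut moves the center, and so does an update of $q$. The two lemmas therefore cannot be applied one after the other with the same point $x_t$. We combine them by averaging. Define
\[
N:=\Big(1-\frac1T\Big)\Big(\Big(1-\frac1T\Big)x^\star+\frac1T\cX\Big)\subseteq K_1 .
\]
This set contains $(1-\frac1T)x^\star$ and has volume $T^{-d}\vol(K_1)$.

\begin{lem}[Decrease of the potential]\label{lem:pot}
For all $t\le T+1$, the pair $(K_t,q_t)$ is admissible, $\nabla^2q_t=\alpha_tI$, and $N\subseteq K_t$. Moreover, $h_t\le D$ for all $t\in[T]$, and
\[
\Phi(K_{T+1},q_{T+1})\le e^{-M/5}\,\Phi(K_1,q_1).
\]
\end{lem}
\begin{proof}
The first three claims hold for $t=1$. Assume them for $t$. The claim on the Hessian passes to $t+1$ by lines 7 and~8.

Every $x\in N$ is within distance $2D/T$ of $x^\star$, so $g_t(x)\le2GD/T$. In a cutting round, convexity gives
\[
\ip{s_t}{x-x_t}\le\frac{g_t(x)-g_t(x_t)}G\le-h_t\qquad(x\in N).
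\]
Hence $N\subseteq K_{t+1}$, and $K_{t+1}$ is a convex body. The display also shows that $s_t\ne0$ and $h_t\le D$ in such a round.

Apply Lemma~\ref{lem:stab} to $(K_t,q_t)$ with $v=2v_t$, and call the resulting function $q_t^+$. On $K_t$,
\[
q_{t+1}(x)\ge q_t(x)+\ip{v_t}{x-x_t}+\frac{\norm{v_t}^2}{\alpha_t}=\frac{q_t(x)+q_t^+(x)}2>0 .
\]
So $(K_{t+1},q_{t+1})$ is admissible. Since $z\mapsto z^{-(d+1)}$ is decreasing and convex on $(0,\infty)$,
\[
\Phi(K_{t+1},q_{t+1})\le\tfrac12\Phi(K_{t+1},q_t)+\tfrac12\Phi(K_t,q_t^+)\le\tfrac12\Phi(K_{t+1},q_t)+\tfrac12\Phi(K_t,q_t).
\]
The right side is always at most $\Phi(K_t,q_t)$. In a cutting round it is at most $(1-\frac1{2e})\Phi(K_t,q_t)$ by Lemma~\ref{lem:cut}. Finally, $1-\frac1{2e}\le e^{-1/5}$.
\end{proof}

\begin{lem}[Master inequality]\label{lem:master}
For every $x\in K_{T+1}$,
\begin{equation}\label{eq:master}
0<q_{T+1}(x)+\frac{D^2}2\sum_{t=1}^T\beta_t\le\alpha_1D^2+\sum_{t=1}^T\Big(\ip{\ell_t}{x-x_t}+\frac\sigma2\norm{x-x_t}^2+\frac{2\norm{\ell_t}^2}{\alpha_t}\Big).
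\end{equation}
\end{lem}
\begin{proof}
Positivity follows from Lemma~\ref{lem:pot}. Since $x\in K_{t+1}$, we have $h_t\ip{s_t}{x-x_t}\le-h_t^2$ in every round. Using $\alpha_th_t^2=8D^2\beta_t$, we obtain
\[
\ip{v_t}{x-x_t}\le\ip{\ell_t}{x-x_t}-2D^2\beta_t,\qquad
\frac{\norm{v_t}^2}{\alpha_t}\le\frac{2\norm{\ell_t}^2}{\alpha_t}+D^2\beta_t .
\]
Also $\frac{\beta_t}2\norm{x-x_t}^2\le\frac{D^2}2\beta_t$. Insert these three bounds in line~8, sum over $t$, and use $q_1(x)\le\alpha_1D^2$.
\end{proof}

\begin{lem}[Number and depth of the cuts]\label{lem:count}
On every run, $M\le15dL$ and $\sum_{t=1}^Th_t^2\le9D^2L$.
\end{lem}
\begin{proof}
Since $\alpha_1\ge2F/D$, Lemma~\ref{lem:est} and \eqref{eq:sigma} give $\norm{\ell_t}\le d\alpha_1D/2$ and $\sigma\le\alpha_1$. Also $\alpha_t\ge\alpha_1$. So each summand on the right of \eqref{eq:master} is at most $\frac12(d+1+d^2)\alpha_1D^2\le\frac32d^2\alpha_1D^2$. As $T\ge2$,
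\begin{equation}\label{eq:crude}
q_{T+1}(x)+\frac{D^2}2\sum_{t=1}^T\beta_t\le2d^2T\alpha_1D^2\qquad(x\in K_{T+1}).
\end{equation}
Integrating over $N$ for the first bound below, and using $q_1\ge\alpha_1D^2/2$ for the second, we get
\[
\Phi(K_{T+1},q_{T+1})\ge\frac{T^{-d}\vol(K_1)}{(2d^2T\alpha_1D^2)^{d+1}},\qquad
\Phi(K_1,q_1)\le\frac{\vol(K_1)}{(\alpha_1D^2/2)^{d+1}} .
\]
Lemma~\ref{lem:pot} now yields $e^{M/5}\le T^d(4d^2T)^{d+1}\le e^{3dL}$, which is the first claim.

By \eqref{eq:crude} and $q_{T+1}>0$, we have $\sum_t\beta_t\le4d^2T\alpha_1$. Hence $\alpha_{T+1}\le(1+T+4d^2T)\alpha_1\le e^L\alpha_1$. On the other hand, $\alpha_{t+1}\ge\alpha_t(1+h_t^2/(8D^2))$. Since $h_t\le D$ and $\log(1+z)\ge8z/9$ on $[0,\frac18]$,
\[
\sum_{t=1}^T\frac{h_t^2}{9D^2}\le\log\frac{\alpha_{T+1}}{\alpha_1}\le L. \qedhere
\]
\end{proof}

The last ingredient says that a bounded convex set cannot be cut deeply many times. It is proved in Appendix~\ref{app:geom}.

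\begin{lem}\label{lem:caps}
If $M\ge1$, then $\sum_{t=1}^Th_t\le8D\,M^{\frac{d-1}{d+1}}$.
\end{lem}

\subsection{Convex loss function case}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:X}--\ref{ass:g} hold with $\sigma=0$, and run Algorithm~\ref{alg} with $\alpha_1=2F\sqrt{dT}/D$. Then
\begin{equation}\label{eq:regret}
\E R_T\le4FD\sqrt{dT}+2FD,
\end{equation}
and on every run, with $L=\log(6d^2T)$,
\begin{equation}\label{eq:viol}
V_T\le GD\Big(2+\min\Big\{8(15dL)^{\frac{d-1}{d+1}},\ 12\sqrt d\,L,\ 3\sqrt{TL}\Big\}\Big).
\end{equation}
Furthermore, $g_t(x_t)>2GD/T$ in at most $15dL$ rounds.
\end{theorem}

\begin{proof}
\textbf{Part (i): proof of \eqref{eq:regret}.}
We allow any $\sigma\ge0$ and $\alpha_1\ge2F/D$, for later use. The point $y=(1-\frac1T)x^\star$ is deterministic and lies in $N\subseteq K_{T+1}$. We have $\norm{y-x^\star}\le D/T$ and $\delta\le D/T$. So \eqref{eq:smooth} and Lemma~\ref{lem:est} give
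\begin{align*}
f_t(x_t)-f_t(x^\star)&\le\widehat f_t(x_t)-\widehat f_t(y)+\frac{2FD}T\\
&\le\E_t\Big[\ip{\ell_t}{x_t-y}-\frac\sigma2\norm{x_t-y}^2\Big]+\frac{2FD}T .
\end{align*}
Sum over $t$, take expectations, and apply \eqref{eq:master} at $x=y$. Since $\alpha_t\ge\alpha_1+\sigma(t-1)$ and $\E\norm{\ell_t}^2\le2dF^2$,
\begin{equation}\label{eq:general}
\E R_T\le\alpha_1D^2+\sum_{t=1}^T\frac{4dF^2}{\alpha_1+\sigma(t-1)}+2FD .
\end{equation}
For $\sigma=0$ and the stated $\alpha_1$, each of the first two terms equals $2FD\sqrt{dT}$.

\medskip\noindent\textbf{Part (ii): proof of \eqref{eq:viol}.}
The definition of $h_t$ gives $V_T\le2GD+G\sum_th_t$. Lemmas~\ref{lem:count} and~\ref{lem:caps} give the first entry of the minimum. By Cauchy--Schwarz and Lemma~\ref{lem:count}, $\sum_th_t\le3D\sqrt{ML}$. The second entry follows from $M\le15dL$, and the third from $M\le T$. The last statement of the theorem is the bound on $M$.
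\end{proof}

\begin{remark}
For $d\le T$, the order of \eqref{eq:regret} is optimal even without constraints \citep{duchi}. Part~(ii) is pathwise, so \eqref{eq:viol} also holds when the functions are chosen adaptively. If the learner is charged the average over the two query points rather than the value at $x_t$, the regret grows by at most $FD$ and the violation by at most $GD$.
\end{remark}

\begin{remark}[Fixed constraints]
Suppose that $g_t=g$ and that $g$ is fully revealed after the first round, as in Theorem~1 of \citet{hikima}. Play the first round arbitrarily, and then start the algorithm from the body $K_1\cap\{g\le2GD/T\}$, which contains $N$. No cut occurs, so $V_T\le3GD$, compared with $O(d^2)$ there. The regret bound grows by at most $FD$.
\end{remark}

\subsection{Strongly convex loss function case}

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{ass:X}--\ref{ass:g} hold with $\sigma>0$, and run Algorithm~\ref{alg} with $\alpha_1=2F/D$. Then
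\[
\E R_T\le\frac{4dF^2}\sigma(1+\log T)+4FD .
\]
On every run, \eqref{eq:viol} holds, and $g_t(x_t)>2GD/T$ in at most $15dL$ rounds.
\end{theorem}
\begin{proof}
By \eqref{eq:sigma}, $\alpha_1+\sigma(t-1)\ge\sigma t$. Insert this in \eqref{eq:general}. Part~(ii) above holds for every $\sigma\ge0$ and $\alpha_1\ge2F/D$.
\end{proof}

\begin{remark}[Gradient feedback]
If a subgradient of $f_t$ at $x_t$ is available, use it as $\ell_t$. The algorithm is then deterministic, and the proofs apply with $f_t$ in place of $\widehat f_t$ and with $\norm{\ell_t}\le F$. The numerator $4dF^2$ in \eqref{eq:general} becomes $2F^2$. For $\sigma=0$ and $\alpha_1=2F\sqrt T/D$, this gives $R_T\le3FD\sqrt T+2FD$. For $\sigma>0$ and $\alpha_1=2F/D$, it gives $R_T\le\frac{2F^2}\sigma(1+\log T)+4FD$. The factor $d^2$ disappears from \eqref{eq:crude}, so \eqref{eq:viol} holds with $L=\log(6T)$. Its third entry is then $O(\sqrt{T\log T})$ in every dimension, which improves the dimension-free bound $O(\sqrt T\log T)$ of \citet{sv24} for convex losses.
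\end{remark}

\subsection{Lower bound}

We fix $\cX=2\B^d$, $F=6$ and $G=3$. Other values of $D,F,G$ follow by scaling. An \emph{instance} is a deterministic sequence $(f_t,g_t)_{t\le T}$ that satisfies Assumptions~\ref{ass:f} and~\ref{ass:g}. The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $m\in\{0,\dots,d-2\}$ and $R\ge0$. Put
\[
J=\Big\lfloor\frac1{12}\log\frac T{R+d}\Big\rfloor,\qquad\varepsilon=\frac12(J+1)^{-\frac2{d-m+1}},
\]
where we assume $J\ge1$. Let $\sigma=1$ if $m=0$, and $\sigma=\varepsilon/4$ otherwise. Consider a possibly randomized algorithm that sees all of $f_t$ and $g_t$ after round $t$. If it has $\E R_T\le R$ on every instance with $\sigma$-strongly convex losses, then on some such instance, with affine constraints,
\[
\E V_T\ge\frac J2\min\big\{\sqrt{m+1},\ (m+1)\varepsilon\big\}.
\]
\end{theorem}

\begin{cor}\label{cor}
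Fix $\gamma\in(0,1)$, let $T$ be large in terms of $\gamma$, and let $2\le d\le T^\gamma$. Every algorithm with worst-case expected regret at most $T^\gamma$ has worst-case expected violation $\Omega((\log T)^{\frac{d-1}{d+1}})$. If $d\ge\log\log T$, the violation is $\Omega(\sqrt d\log T)$. The constants depend only on $\gamma$. Both statements remain true when the losses are restricted to be $\frac1{500}$-strongly convex.
\end{cor}
\begin{proof}
With $R=T^\gamma$ we have $J=\Omega(\log T)$ and $J+1\le\log T$. Taking $m=0$ gives $\E V_T\ge\frac18J^{\frac{d-1}{d+1}}$. If $d\ge\log\log T$, take $m=\lfloor d/2\rfloor-1$. Then $\varepsilon\ge\frac12(J+1)^{-4/d}\ge\frac12e^{-4}$. Hence $\sigma\ge\frac1{500}$ and $\E V_T\ge\frac14e^{-4}J\sqrt{\lfloor d/2\rfloor}$.
\end{proof}

The first entry in \eqref{eq:viol} is thus optimal up to a factor $O(d)$, and the second is optimal up to a constant when $d\ge\log\log T$. In particular, for $d\ge2$ no algorithm has both polynomially sublinear regret and bounded violation.

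\section{Conclusion and Future Directions}\label{sec:conclusion}

Two loss values and one linearization of the constraint per round suffice for optimal regret and logarithmic hard violation. In fixed dimension $d\ge2$, the optimal violation has order $(\log T)^{\frac{d-1}{d+1}}$. This order is not improved by full information, by strong convexity, or by allowing regret $T^\gamma$ with $\gamma<1$.

Three questions remain. The first is whether a cheap update can replace the centroid, which the proof of Lemma~\ref{lem:cut} expresses through the mean of a log-concave density in $\R^{d+1}$. The second is the exact dependence on $d$ for $d<\log\log T$. The third is what can be achieved when the constraints, too, are seen only at two points.

\appendix

\section{Proof of geometric lemmas}\label{app:geom}

In the plane, Lemma~\ref{lem:caps} has the exponent $1/3$ that appears in \citet{bmv-a}. The proof tracks the volume of a parallel body of $K_t$, a device also used in contextual search \citep{liu}.

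\begin{proof}[Proof of Lemma~\ref{lem:caps}]
For a cutting round $t$, let $e_t=s_t/\norm{s_t}$. Since $\norm{s_t}\le1$, we have $\ip{e_t}{x-x_t}\le-h_t$ on $K_{t+1}$. Hence the cap
\[
C_t=\{x_t+y:\ \norm y\le D,\ \ip{e_t}y>D-h_t\}
\]
lies in $K_t+D\B^d$ and is disjoint from $K_{t+1}+D\B^d$. The bodies are nested, so the caps are pairwise disjoint subsets of $2D\B^d$.

Let $\omega_k=\vol(\B^k)$, with $\omega_0=1$. As $h_t\le D$, the base of $C_t$ has radius $(2Dh_t-h_t^2)^{1/2}\ge(Dh_t)^{1/2}$. The cone of height $h_t$ over this base shows that
\[
\vol(C_t)\ge\frac{\omega_{d-1}}d\,h_t\,(Dh_t)^{\frac{d-1}2}.
\]
Summing over $t$ and using $\omega_d\le2\omega_{d-1}$, we get $\sum_t(h_t/D)^{\frac{d+1}2}\le d\,2^{d+1}$. By H\"older's inequality and $d^2\le2^{d+1}$,
\[
\sum_t\frac{h_t}D\le M^{\frac{d-1}{d+1}}\big(d\,2^{d+1}\big)^{\frac2{d+1}}\le8M^{\frac{d-1}{d+1}}.\qedhere
\]
\end{proof}

The lower bound needs a slowly moving sequence of points, each of which a hyperplane separates from all later ones. We place separated points on successive layers, as \citet{bmv-b} do for projected gradient descent. Our layers are paraboloids, and our constants do not depend on the dimension.

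\begin{lem}\label{lem:sites}
Let $n\ge2$, $J\ge1$ and $\varepsilon=\frac12(J+1)^{-2/(n+1)}$. There are points $z_1,\dots,z_{J+1}\in\sqrt2\,\B^n$ and $\sqrt2$-Lipschitz affine functions $a_1,\dots,a_{J+1}$ on $\R^n$ such that $a_k(z_k)=0$ for all $k$ and, for $j<k$,
\[
a_j(z_k)\ge\varepsilon,\qquad a_j(z_k)+\tfrac12\norm{z_k-z_j}^2\le194\,(k-j)^2\varepsilon .
\]
\end{lem}
\begin{proof}
Let $\rho=(J+1)^{-1/(n+1)}\le1$, so that $\varepsilon=\rho^2/2$. Take a maximal set $P\subseteq\B^{n-1}$ with pairwise distances at least $\rho$. The open balls of radius $\rho$ around $P$ cover $\B^{n-1}$, so $|P|\ge\rho^{-(n-1)}$. Since $\B^{n-1}$ is connected, so is the graph that joins points of $P$ at distance less than $2\rho$. The vertices of a finite connected graph can be listed so that consecutive ones are at graph distance at most $3$ \citep{karaganis}. This orders $P$ with consecutive distances at most $6\rho$.

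Run through this list forwards at level $0$, backwards at level $\varepsilon$, forwards at level $2\varepsilon$, and so on, for $\lceil\rho^{-2}\rceil$ levels. We obtain at least $\rho^{-(n+1)}=J+1$ pairs $(p_k,b_k)$ of a point and a level. They satisfy
\[
0\le b_k\le\tfrac12,\qquad0\le b_{k+1}-b_k\le\varepsilon,\qquad\norm{p_{k+1}-p_k}\le6\rho .
\]
Define
\[
z_k=\big(p_k,\ b_k+\tfrac12\norm{p_k}^2\big),\qquad a_k(z)=\ip{(-p_k,1)}{z-z_k}.
\]
The norm and Lipschitz bounds are immediate. For $j<k$, expanding gives
\[
a_j(z_k)=b_k-b_j+\tfrac12\norm{p_k-p_j}^2 .
\]
Either the levels differ or $\norm{p_k-p_j}\ge\rho$, so $a_j(z_k)\ge\varepsilon$. The same formula gives $a_j(z_k)\le37(k-j)^2\varepsilon$. Finally,
\[
\norm{z_k-z_j}\le2\norm{p_k-p_j}+b_k-b_j\le12.5\,(k-j)\rho,
\]
so $\frac12\norm{z_k-z_j}^2\le157(k-j)^2\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

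The passage to the mean policy and the stopping argument with geometrically growing phases follow \citet[Section~4.2]{sc26}. They use them to bound the movement of a learner in the plane who sees each feasible set before acting.

\begin{proof}
\textbf{Reduction to deterministic algorithms.}
The mean $\E x_t\in\cX$ depends only on $(f_s,g_s)_{s<t}$. By Jensen's inequality, the algorithm that plays this mean has regret at most $\E R_T$ and violation at most $\E V_T$ on every instance. We may therefore assume that the algorithm is deterministic. A sequence built in response to its decisions is then a fixed instance.

\medskip\noindent\textbf{Construction.}
Let $n=d-m$, and write $x=(z,y)\in\R^n\times\R^m$. Take $z_k$ and $a_k$ from Lemma~\ref{lem:sites}. Put $w=(m+1)^{-1/2}$ and $\kappa=\min\{w,\varepsilon\}$. The adversary proceeds in phases $k=1,\dots,J$. Throughout phase $k$, the loss is
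\[
\varphi_k(z,y)=[a_k(z)]_++\tfrac12\norm{z-z_k}^2+\tfrac\varepsilon8\norm y^2 .
\]
It is nonnegative, $\sigma$-strongly convex and $6$-Lipschitz on $\cX$.

Suppose that the learner plays $(z',y')$ in phase $k$. If $a_k(z')>\varepsilon/4$, the constraint is $g_t=0$, and the learner's loss exceeds $\varepsilon/4$. Otherwise we call the round a \emph{visit}. At the $i$-th visit of the phase, the constraint is
\[
g_t(z,y)=\begin{cases}
\kappa\,\big(1-\zeta_iy_i/w-2a_k(z)/\varepsilon\big),& i\le m,\\
\kappa\,\big(1-2a_k(z)/\varepsilon\big),& i=m+1,
\end{cases}
\]
where $\zeta_i\in\{\pm1\}$ is chosen so that $\zeta_iy_i'\le0$. The phase ends with visit $m+1$. These functions are affine, with Lipschitz constant at most $\kappa(w^{-2}+8\varepsilon^{-2})^{1/2}\le3$. Each visit has violation at least $\kappa/2$. After phase $J$, the adversary uses $f_t=\frac12\norm{\cdot}^2$ and $g_t=0$.

Every point $(z_k,y)$ with $y\in[-w,w]^m$ lies in $\cX$. It satisfies all constraints of the phases $j<k$, because $a_j(z_k)\ge\varepsilon$. In particular, $(z_{J+1},0)$ is always feasible, so the sequence is an instance. If all $J$ phases end within the horizon, then $V_T\ge J(m+1)\kappa/2$, which is the claimed bound. It remains to show that they do.

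\medskip\noindent\textbf{Length of a phase.}
For each phase $k$ that starts, let $\tau_k\ge1$ be its number of rounds within the horizon. Fix such a $k$, and stop the sequence after the first $\tau_k-1$ rounds of that phase. At most $m$ visits have occurred in the phase by then. Put $y_i^\circ=\zeta_iw$ for the visits $i$ that have occurred, and $y_i^\circ=0$ for the other coordinates. The point $x^\circ=(z_k,y^\circ)$ satisfies all constraints so far.

Complete the stopped sequence to length $T$ with $f_t=\frac12\norm{\,\cdot-x^\circ}^2$ and $g_t=0$. This is another instance, and the learner acts as before up to the stopping time. Since $x^\circ$ is feasible, the regret against it is at most $R$. We bound this regret from below in three parts.
\begin{itemize}
\item In a phase $j<k$, the learner's loss is nonnegative, and $\varphi_j(x^\circ)\le200(k-j)^2\varepsilon$ by Lemma~\ref{lem:sites}.
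\item In phase $k$, we have $\varphi_k(x^\circ)\le\varepsilon/8$. The learner's loss exceeds $\varepsilon/4$ in all but at most $m$ of the $\tau_k-1$ rounds.
\item The added rounds contribute nonnegative regret.
\end{itemize}
Therefore
\[
(\tau_k-1-m)\frac\varepsilon4-(\tau_k-1)\frac\varepsilon8-200\,\varepsilon\sum_{j<k}(k-j)^2\tau_j\le R .
\]
With $A=2m+1+8R/\varepsilon$, this reads
\[
\tau_k\le A+1600\sum_{j<k}(k-j)^2\tau_j .
\]
Since $1600\sum_{i\ge1}i^2\,4000^{-i}<\frac12$, induction gives $\tau_k\le2A\cdot4000^{k-1}$.

\medskip\noindent\textbf{All phases end.}
We have $1/\varepsilon\le2(J+1)$, so $A\le16(J+1)(R+d)\le32^J(R+d)$. The phases that start therefore occupy at most
\[
A\cdot4000^J\le128000^J(R+d)<e^{12J}(R+d)\le T
\]
rounds in total. If the horizon ended before phase $J$ was complete, they would occupy all $T$ rounds. Hence all $J$ phases end within the horizon.
\end{proof}

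\end{document}
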